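# ATLAS: Near-Minimax Multi-task Bayesian Optimization using Offline Data on Smooth Shared Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task Bayesian Optimization (MBO) often pretrains a feature map on auxiliary tasks and then optimizes the target with a nonlinear model on top of it. We determine what the offline data is worth when the features are smooth and must be learned. Let the target be $g\circ h$, where the unknown head $g$ is $\beta$-Hölder and the unknown map $h:[0,1]^d\to\mathbb R^k$, $k<d$, has $\alpha\ge(d-k+1)\max(\beta,1)$ bounded derivatives. Suppose the auxiliary tasks locally determine the features. With $N$ noisy offline samples and $T$ noisy target queries, the minimax simple regret in fixed dimension is, up to logarithmic factors,
$$T^{-\frac{\beta}{2\beta+k}}+\big(TN^{\theta}\big)^{-\frac{\beta}{2\beta+(d+k-1)/2}},\qquad \theta=\frac{(d-k+1)(\alpha-2)}{2(2\alpha+d)}.$$
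The two budgets therefore multiply until the rate for known features is reached. For one-hidden-layer tanh features, the critical value of $\theta$ is $(d-k+1)/4$. If the auxiliary tasks miss even one feature, unlimited offline data does not improve the worst-case exponent. The upper bounds come from ATLAS, a procedure that turns inaccurate features into a small search space that still attains every true feature vector.

## 1 Introduction

Optimizing an expensive black-box function is easier when related functions have already been evaluated. A circuit designer may have thousands of schematic simulations but can afford only a few layout simulations. Multi-task Bayesian optimization (MBO) uses such offline data to save queries to the target (Swersky et al. 2013). Its basic quantitative question is how many queries a given amount of offline data saves.

Scalable MBO methods transfer information through learned features. MT-ABLR (Perrone et al. 2018) places a linear model on a shared network. JUMBO (Hakhamaneshi et al. 2021) places a nonlinear *warm* Gaussian Process (GP) on pretrained features, and adds a *cold* GP on the raw inputs because those features are imperfect. Its regret bound nevertheless assumes that the target is exactly a function of the pretrained features, so the size of the offline dataset never enters.

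One could treat the feature error as model misspecification. An error $\eta$ in $k$ features changes a $\beta$-Hölder head by up to order $\eta^{\min(\beta,1)}$. Even if $N$ samples give $\eta\approx N^{-1/2}$, this reasoning asks for $N\approx T^{2\max(\beta,1)/(2\beta+k)}$ before $T$ queries reach the rate for known features. We show that polynomially fewer samples suffice when the features are very smooth.

Our procedure, ATLAS, rests on the observation that an optimizer need not know which input produces which feature vector. It only needs a small set of inputs on which every attainable feature vector occurs. Where the estimated feature map has a continuous right inverse, Brouwer's theorem shows that one $k$-dimensional sheet of inputs is enough. The exceptional feature vectors lie near a set of dimension $k-1$, and ATLAS searches the full input space only above them.

We prove that ATLAS is minimax optimal up to logarithmic factors for every $N$ and $T$, provided that the features are sufficiently smooth and the auxiliary tasks locally determine them (Theorem 1). For tanh features we locate the exponent of the offline sample size at which pretraining becomes as good as knowing the features (Theorem 2). We also show that the gain disappears if one feature is missing (Theorem 3). These are worst-case statistical results in fixed dimension. We make no claim about running time.

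## 2 Background

We maximize $f:\chi\to\mathbb R$ on $\chi=[0,1]^d$. Every evaluation carries independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. We write $|\cdot|$ for the Euclidean norm, $\nabla$ for the Jacobian, $\|M\|$ for the operator norm, and $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ for singular values.

### 2.1 Smoothness Classes

For an integer $\alpha$, let $\|h\|_{C^\alpha}$ be the largest supremum norm of a partial derivative, of order at most $\alpha$, of a component of $h$.

For $\beta>0$, put $\ell=\lceil\beta\rceil-1$. The class $\mathcal H^\beta(L)$ contains the functions on $\mathbb R^k$ whose derivatives of order at most $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.

For non-integer $\beta$, our results also hold for heads in a ball of the Matérn-$\beta$ reproducing kernel Hilbert space. That space is the Sobolev space of order $\beta+k/2$. Its balls lie in Hölder classes and contain the bumps used in our lower bounds.

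### 2.2 Bayesian Optimization (BO)

An algorithm adaptively queries $x_1,\dots,x_T$ and returns a point $\hat x$. Its *simple regret* is $\max f-f(\hat x)$, and its *cumulative regret* is $\sum_t(\max f-f(x_t))$. For a $\beta$-Hölder function of $k$ variables, the minimax simple regret is $T^{-\beta/(2\beta+k)}$ up to logarithms (Wang et al. 2018; Paquier et al. 2026). We call this the *known-feature rate*.

### 2.3 Multi-task Bayesian Optimization (MBO)

The target and $K$ auxiliary tasks share a feature map $h:\chi\to\mathbb R^k$, where $1\le k<d$:
$$f=g\circ h,\qquad (f_1,\dots,f_K)=a\circ h.$$
All of $g$, $a$ and $h$ are unknown. The map $h$ has $\alpha$ derivatives and $g$ is $\beta$-Hölder. The offline dataset consists of $N$ independent uniform inputs, each with a noisy value of every auxiliary task. JUMBO's architecture corresponds to a linear $a$.

Throughout, set
$$m=d-k+1,\qquad D=\frac{d+k-1}{2}=k-1+\frac m2 .$$
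Constants $c,C>0$ may change from line to line. They depend only on $d,k,K,\alpha,\beta,L,\sigma$, which the algorithm knows.

## 3 Near-Optimal MBO via ATLAS

We first describe ATLAS when the auxiliary tasks are the $k$ coordinates of $h$. Lemma 10 reduces the general case to this one.

The procedure has an input resolution $b$, with $1/b$ an integer, and a feature resolution $w\in(0,1]$. Both are chosen in Section 3.4. For suitable constants $C_0,C_\Lambda\ge1$, put
$$\eta=C_0b^\alpha,\qquad \rho=\sqrt{w/\eta},\qquad \varepsilon=w^\beta,\qquad \Lambda=C_\Lambda\log T.$$
Here $\eta$ is the accuracy of the pretrained features and $\varepsilon$ is the regret we aim for.

### 3.1 Regression Model

Split $\chi$ into cubes $I=x_I+b[0,1]^d$, and write $h_I(t)=h(x_I+bt)$. On each cube, fit a polynomial map $p_I$ of degree less than $\alpha$ to the offline data by least squares. If $b=1$, simply take $p_I=0$.

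Let $Z_I=p_I([0,1]^d)$. For $z\in Z_I$, let $\xi_I(z)$ be the lexicographically smallest $t\in[0,1]^d$ with $p_I(t)=z$. Let $E_I$ consist of the boundary of $Z_I$ and the discontinuity points of $\xi_I$.

Tile $\mathbb R^k$ by closed cubes $Q$ of side $\eta$, and let $Q^+$ be the concentric cube of side $5\eta$. A pair $(I,Q)$ with $Q\cap Z_I\neq\emptyset$ is *regular* if $Q^+\cap E_I=\emptyset$, and *critical* otherwise. ATLAS retains two kinds of sets, written in the local coordinates of $I$:

- **Warm sets.** For each $Q$ that occurs in a regular pair, choose one such pair and retain $\xi_I(Q^+)$.
- **Cold sets.** For every critical pair, retain $\{t\in[0,1]^d:p_I(t)\in Q\}$.

These sets can be singular, so we cover them by smooth maps.

**Definition 1 (Chart).** A $j$-dimensional chart is a $\mathbb Z^j$-periodic map $\psi:\mathbb R^j\to\chi$ such that $h\circ\psi=z_\psi+\eta H$, for some $z_\psi\in\mathbb R^k$ and some $H$ with $\|H\|_{C^\alpha}\le C$.

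Lemma 6 covers each warm set by boundedly many $k$-dimensional charts, and each cold set by boundedly many $d$-dimensional charts. The algorithm knows $\psi$ but not $H$. Fix a constant $A\ge1$ that bounds both $\|\nabla H\|$ and the Lipschitz constant of $\nabla H$ for all these charts.

### 3.2 Acquisition Procedure

Fix a chart of dimension $j\in\{k,d\}$ and let $F=f\circ\psi$. This function is nearly polynomial on thin ellipsoids aligned with the level sets of $H$. Their orientation is unknown, so we select it from the data.

Let $n=\ell(\alpha-1)+1$. For a $k\times j$ matrix $M$, define an ellipsoid and a smoothing window by
$$B_M=\Big\{u:\frac{|u|^2}{\rho^2}+\frac{|Mu|^2}{\rho^4}\le1\Big\},\qquad \omega_M=\sum_{i=1}^n(-1)^{i+1}\binom ni\frac{\mathbb 1_{iB_M}}{\operatorname{vol}(iB_M)}.$$
A *scale* is a number $s\in\{\rho,2\rho,4\rho,\dots\}$ with $s\le2A$. Let $\mathcal M_s$ be the set of matrices with entries in $\rho\mathbb Z$ such that $\|M\|\le A+d$ and $\lambda_k(M)\le(d+2)s$. Divide $[0,1]^j$ into *cells* of side $1/\lceil1/\rho\rceil$.

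To *search a cell $J$ at scale $s$*, let $J^+$ be $J$ enlarged by $2n\rho$ on every side. Query $F$ at $n_s=\lceil\Lambda\varepsilon^{-2}s\rho^{-k}\rceil$ independent uniform points $U_i\in J^+$, and call the observations $y_i$. Define
$$\hat F_M(x)=\frac{\operatorname{vol}(J^+)}{n_s}\sum_i\omega_M(x-U_i)\,y_i,$$
and define $\hat F_{M,M'}$ in the same way with the convolution $\omega_M*\omega_{M'}$. At each point $x$ of a grid in $J$ of mesh $\varepsilon^{1/\min(\beta,1)}$, select
$$\hat M(x)\in\operatorname*{argmin}_{M\in\mathcal M_s}\ \max_{M'\in\mathcal M_s}\big|\hat F_{M,M'}(x)-\hat F_{M'}(x)\big|.\tag{1}$$
The cell's *candidate* is $\psi(x)$ for a grid point $x$ that maximizes $\hat F_{\hat M(x)}(x)$. Rule (1) is a version of the selection rules of Juditsky, Lepski and Tsybakov (2009) and Goldenshluger and Lepski (2009).

A larger scale costs more per cell. However, a maximizer with a well-conditioned Jacobian lies on a large level set of maximizers, so fewer cells need to be searched.

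### 3.3 Theoretical Analysis

Fix $L\ge1$ and $\beta>0$.

**Assumption 1.** We have $f=g\circ h$ with $g\in\mathcal H^\beta(L)$ and $\|h\|_{C^\alpha}\le L$, where $\alpha\ge m\max(\beta,1)$ is an integer.

**Assumption 2.** We have $(f_1,\dots,f_K)=a\circ h$ with $K\ge k$. The entries of $a(0)$ and the derivatives of $a$ of orders $1,\dots,\alpha$ are bounded by $L$. Moreover, $\lambda_k(\nabla a(z))\ge1/L$ for all $z$.

We assume nothing about the rank of $\nabla h$, the shape of $h(\chi)$, or the location of the maximum.

Let $r^*(T,N)$ be the infimum over algorithms of the worst-case expected simple regret. Define
$$\mathcal R_\theta(T,N)=T^{-\beta/(2\beta+k)}+(TN^\theta)^{-\beta/(2\beta+D)}.$$

**Theorem 1.** *Under Assumptions 1 and 2, let $\theta=\dfrac{m(\alpha-2)}{2(2\alpha+d)}$. For all $T\ge2$ and $N\ge1$,*
$$c\,\mathcal R_\theta(T,N)\ \le\ r^*(T,N)\ \le\ C(\log T)^C\,\mathcal R_\theta(T,N).$$
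*ATLAS attains the upper bound. The lower bound holds even if the $N$ auxiliary inputs are chosen adaptively and interleaved with the target queries.*

With a bounded amount of offline data, the problem behaves as if it had dimension $D$. As $N$ grows, the effective number of queries becomes $TN^\theta$. The known-feature rate is reached when
$$N^\theta\approx T^{(D-k)/(2\beta+k)},$$
and further offline data does not improve the exponent. If $d=k+1$, then $D=k$ and no offline data is needed.

Prediction behaves differently. Assumption 1 gives $\alpha\min(\beta,1)\ge m\beta\ge\beta d/k$. The target can therefore be estimated in $L^2$ at the known-feature rate, up to logarithms, with no offline data (Schmidt-Hieber 2020). For $d\ge k+2$, pretraining improves the optimization exponent on a class where it cannot improve the prediction exponent.

### 3.4 Choice of the Resolutions $w$ and $b$

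For a large constant $C_1$, take
$$w_1=T^{-\frac1{2\beta+k}},\qquad w_2=(TN^\theta)^{-\frac1{2\beta+D}},\qquad w=C_1\Lambda^{3+\theta}\max(w_1,w_2).$$
If $w>1$, the upper bound is trivial, so we assume $w\le1$.

If $m=2$, take $b=1$. Otherwise take $b=1/\lfloor1/\bar b\rfloor$, where
$$\bar b=\min\{1,\max(b_0,b_N)\},\qquad b_0=w^{\frac{m-2}{m(\alpha-2)}},\qquad b_N=(\Lambda/N)^{\frac1{2\alpha+d}}.$$
The offline data supports any resolution down to $b_N$. Below $b_0$, the cold sets already cost less than the warm sets.

> **Algorithm 1: ATLAS**
>
> 1. Fit the polynomials $p_I$ to the offline data.
> 2. Construct the warm and cold sets and their charts.
> 3. For each chart, of dimension $j$, and each scale $s$, draw $\lceil\Lambda\rho^{-k}s^{k-j}\rceil$ cells independently and uniformly. Search each of them at scale $s$.
> 4. Query every candidate $\lceil\Lambda\varepsilon^{-2}\rceil$ times, and return the one with the largest average.
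>
> If the query budget would be exceeded, stop and return any point.

## 4 Applications

We now ask how much data a neural feature map needs, what happens when the auxiliary tasks are incomplete, and whether the result extends to cumulative regret.

### 4.1 Application: Tanh Feature Networks

**Theorem 2.** *Let $h$ range over networks with one hidden tanh layer of fixed width at least $k-1+2m$, a linear output layer, and weights and biases in $[-2,2]$. Let $g\in\mathcal H^\beta(L)$, and let $a$ be linear and satisfy Assumption 2. For every $0\le\theta<m/4$,*
$$c\,\mathcal R_{m/4}(T,N)\le r^*(T,N)\le C(\log T)^C\,\mathcal R_\theta(T,N),$$
*where $C$ also depends on $\theta$ and the width. The upper bound holds for every fixed tanh architecture with bounded weights.*

Put
$$\kappa=\frac{2(d-k-1)}{(d-k+1)(2\beta+k)}.$$
For every $\delta>0$, the known-feature rate is attained up to logarithms if $N\ge T^{\kappa+\delta}$. It is missed by a polynomial factor if $N\le T^{\kappa-\delta}$. Note that $\kappa<2/(2\beta+k)$ in every input dimension.

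As an illustration, take $d=9$, $k=4$ and $\beta=5/2$, the dimensions and Matérn parameter of JUMBO's hyperparameter experiments, but on a continuous domain. Ignoring the composite structure gives regret $T^{-5/28}$. Using it without offline data gives $T^{-5/22}$, and knowing the features gives $T^{-5/18}$. The threshold for the last rate is $N=T^{4/27}$, whereas the misspecification argument of Section 1 asks for $N=T^{5/9}$.

### 4.2 Effect of Auxiliary Tasks

**Theorem 3.** *Keep Assumption 1. Suppose that the only auxiliary information is exact knowledge of the functions $h_1,\dots,h_{k-1}$. Then the minimax simple regret is $T^{-\beta/(2\beta+D)}$ up to logarithmic factors. The same rate holds with no auxiliary information.*

### 4.3 Cumulative Regret

**Theorem 4.** *In the setting of Theorem 1, the minimax expected cumulative regret is at least $cT\,\mathcal R_\theta(T,N)$. If $\beta\le1$, it is at most $C(\log T)^C\,T\,\mathcal R_\theta(T,N)$.*

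## 5 Related Work

**Transfer Learning in Bayesian Optimization:** Our model and the warm/cold terminology come from JUMBO, whose analysis is Bayesian and takes the pretrained features to be exact. Bogunovic and Krause (2021) and Maran and Szepesvári (2026) bound the regret under a given level of misspecification. Chen and Tong (2026) and Huang et al. (2026) combine target queries with auxiliary predictions or observations. Tripuraneni et al. (2020) bound the prediction error of transfer through shared representations. To our knowledge, matching bounds in both $N$ and $T$ were not known for optimization with learned nonlinear features and an unknown nonlinear head.

**Multi-fidelity and Structured Optimization:** Kandasamy et al. (2019) assume that cheap approximations are uniformly close to the target. Astudillo and Frazier (2019) treat compositions with a known outer function. Wang et al. (2016) search a random subspace when the features are linear, and our warm sets are a nonlinear counterpart of that subspace. Single-task lower bounds from disjoint bumps appear in Scarlett et al. (2017).

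**Composite Functions:** The closest mathematical work is Juditsky, Lepski and Tsybakov (2009). They study sup-norm estimation for $k=1$ without auxiliary data, give optimal estimators when both smoothness indices are at most two, and exhibit a gap between $L^2$ and sup-norm rates. We borrow their use of thin windows with a data-selected orientation. Hiding a bump at an extreme value of the inner map is known from ridge functions (Mayer et al. 2015). Our count of critical cubes follows the idea of Yomdin's (1983) quantitative Sard theorem, and our charts come from the Yomdin–Gromov lemma. The main new step is Lemma 6, which converts feature accuracy into a search space with no loss in the optimal value.

## 6 Conclusion

For smooth shared features that the auxiliary tasks locally determine, we found the minimax trade-off between offline samples and target queries up to logarithmic factors. We leave open the rates when $\alpha<m\max(\beta,1)$, a matching cumulative regret bound when $\beta>1$, and a practical implementation.

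## Appendix A. Proofs of Theoretical Results

A semialgebraic set has *bounded complexity* if the number and degrees of the polynomials describing it are bounded by a constant. The coefficients are unrestricted. We use two published facts.

**(F1) Quantifier elimination and cell decomposition** (van den Dries 1998, Chapters 2–4). A set defined by a first-order formula of bounded length in polynomials of bounded degree is semialgebraic of bounded complexity. The boundary of a semialgebraic subset of $\mathbb R^k$ has dimension at most $k-1$. So does the discontinuity set of a semialgebraic map defined on such a subset.

**(F2) Yomdin–Gromov algebraic lemma** (Gromov 1987; Pila and Wilkie 2006; Burguet 2008). Let $W\subset[0,1]^q$ be semialgebraic of dimension at most $j$, and let $r\ge1$. Then $W$ is covered by the images of finitely many $C^r$ maps $(0,1)^j\to W$ of $C^r$ norm at most $1$. Their number is bounded in terms of $q$, $r$ and the complexity of $W$.

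### A.1 Theorem 1: Upper Bound

"With high probability" means that the failure probability is at most $T^Ce^{-c\Lambda}$, with $c$ and $C$ independent of $C_\Lambda$. Since $w\ge1/T$, all union bounds below involve polynomially many events.

We first check that the parameters satisfy
$$w\le\eta,\qquad \eta\rho^\alpha\le\varepsilon.\tag{2}$$
Note that $\eta\rho^\alpha=(w\,\eta^{-(\alpha-2)/\alpha})^{\alpha/2}$. If $m=2$, then $\eta\ge1$ and $\alpha\ge2\beta$, so (2) holds.

If $m\ge3$, then $\eta\ge b_0^\alpha$. The condition $\alpha\ge m$ gives $\alpha(m-2)\le m(\alpha-2)$, and hence $b_0^\alpha\ge w$. Also,
$$\eta\rho^\alpha\le\big(w\,b_0^{-(\alpha-2)}\big)^{\alpha/2}=w^{\alpha/m}\le w^\beta .$$
This proves (2). In particular, $\rho\le1$. By construction, either $b=1$ or $Nb^{2\alpha+d}\ge\Lambda$.

Until Lemma 10, the auxiliary tasks are the coordinates of $h$.

**Lemma 5 (Pretraining).** *For a suitable $C_0$, with high probability $\|h_I-p_I\|_{C^\alpha}\le\eta$ for all $I$.*

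*Proof.* For $b=1$ it suffices that $C_0\ge L$. Otherwise, fix a cube and one component of $h$. The Taylor polynomial $q_I$ of $h_I$ of degree $\alpha-1$ satisfies $\|h_I-q_I\|_{C^\alpha}\le Cb^\alpha$.

Let $\phi$ be the vector of an $L^2([0,1]^d)$-orthonormal basis of the polynomials of degree less than $\alpha$. Let $t_i$ be the local coordinates of the samples in $I$. The matrix
$$G=\frac1{Nb^d}\sum_i\phi(t_i)\phi(t_i)^\top$$
has the identity as its mean. By Bernstein's inequality, except with probability $Ce^{-cNb^d}$, its eigenvalues are at least $1/2$ and $I$ contains at most $2Nb^d$ samples.

Writing $e_i$ for the noise, the coefficient vector of $p_I-q_I$ is
$$\frac{G^{-1}}{Nb^d}\sum_i\phi(t_i)\big((h_I-q_I)(t_i)+e_i\big).$$
The first contribution has norm at most $Cb^\alpha$. The second is conditionally Gaussian with covariance $\sigma^2G^{-1}/(Nb^d)$, so its norm exceeds $b^\alpha$ with probability at most $Ce^{-cNb^{2\alpha+d}}$. All norms on this polynomial space are equivalent, which proves the claim. ∎

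Rounding the coefficients to multiples of $b^\alpha$ preserves the lemma and makes all later choices measurable. From now on we condition on its conclusion.

**Lemma 6 (Atlas).** *From the $p_I$ alone, one can construct at most $C\eta^{-k}$ charts of dimension $k$ and at most $Cb^{-m}\eta^{-(k-1)}$ charts of dimension $d$ such that*
$$\bigcup_\psi h(\operatorname{im}\psi)=h(\chi).$$

*Proof.* **Counting.** All the sets $Z_I$ lie in a fixed bounded set, and $\eta\le C_0$. Hence there are at most $C\eta^{-k}$ warm sets.

By (F1), the graph of $\xi_I$ and the set $E_I$ have bounded complexity, and $\dim E_I\le k-1$. Since $\|\nabla p_I\|\le C(b+\eta)\le Cb$, the set $E_I\subset Z_I$ has diameter at most $Cb$. Rescale it into the unit cube and apply (F2) with $r=1$. This covers $E_I$ by boundedly many $Cb$-Lipschitz images of $(0,1)^{k-1}$, and hence by
$$C(1+b/\eta)^{k-1}\le C(b/\eta)^{k-1}$$
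balls of radius $\eta$. Each ball meets boundedly many cubes $Q^+$. Summing over the $b^{-d}$ cubes $I$ gives at most $Cb^{-m}\eta^{-(k-1)}$ cold sets.

**Coverage.** If $(I,Q)$ is regular, the connected set $Q^+$ meets $Z_I$ and avoids its boundary. Thus $Q^+\subset Z_I$, and $\xi_I$ is continuous on $Q^+$.

Take any $x=x_I+bt\in\chi$, and choose $Q$ containing $p_I(t)$. If $(I,Q)$ is critical, then $x$ itself is retained. Otherwise, let $(I',Q)$ be the regular pair chosen for $Q$, and consider the continuous map
$$z\longmapsto h(x)-(h_{I'}-p_{I'})(\xi_{I'}(z)),\qquad z\in Q^+.$$
The point $h(x)$ is within sup-distance $\eta$ of $Q$, and the subtracted vector has sup-norm at most $\eta$. So the map sends $Q^+$ into itself, and Brouwer's theorem gives a fixed point $z$. Since $p_{I'}(\xi_{I'}(z))=z$, the fixed point equation reads
$$h_{I'}(\xi_{I'}(z))=h(x).$$
The retained sets therefore attain every value of $h$.

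**Parametrization.** Let $S$ be the retained set of a pair $(I,Q)$, and let $z_Q$ be the center of $Q$. Define
$$W=\Big\{\Big(t,\frac{p_I(t)-z_Q}{\eta}\Big):t\in S\Big\}\subset[-3,3]^{d+k}.$$
This set is compact and has bounded complexity. Its dimension is at most $j$, where $j=k$ for a warm set and $j=d$ for a cold set.

Apply (F2), after rescaling, with $r=\alpha+1$. The resulting maps have Lipschitz derivatives up to order $\alpha$. They therefore extend to $C^\alpha$ maps from $[0,1]^j$ into $W$. Compose each with the periodic surjection $u\mapsto(\sin^2\pi u_i)_{i\le j}$. We obtain boundedly many periodic maps $u\mapsto(t(u),v(u))$ of bounded $C^\alpha$ norm that cover $W$.

Set $\psi=x_I+bt$. Then
$$\frac{h\circ\psi-z_Q}{\eta}=v+\frac{h_I-p_I}{\eta}\circ t .$$
By Lemma 5 and the chain rule, the right side has bounded $C^\alpha$ norm. So $\psi$ is a chart. ∎

For the next three lemmas, fix a chart of dimension $j$ and write $F=f\circ\psi=g(z_\psi+\eta H)$.

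**Lemma 7 (Windows).** *Suppose that $\|M-\nabla H(x)\|\le C\rho$. Then for every $u\in B_M$,*
$$\Big|\sum_{i=0}^n(-1)^i\binom niF(x+iu)\Big|\le C\varepsilon .$$
*Consequently, $|F(x)-(\omega_M*F)(x)|\le C\varepsilon$.*

*Proof.* We have $|u|\le\rho$ and $|\nabla H(x)u|\le C\rho^2$. For $0\le t\le n$, put $\gamma(t)=z_\psi+\eta H(x+tu)$. Taylor's theorem gives $|\gamma(t)-\gamma(0)|\le C\eta\rho^2=Cw$. Let $P$ be the Taylor polynomial of $g$ of degree $\ell$ at $\gamma(0)$. Then
$$|g(\gamma(t))-P(\gamma(t))|\le Cw^\beta=C\varepsilon.$$

Let $q$ be the Taylor polynomial of $\gamma$ of degree $\alpha-1$ at $0$. By (2), $|\gamma(t)-q(t)|\le C\eta\rho^\alpha\le C\varepsilon$. The polynomial $P$ has a bounded Lipschitz constant within bounded distance of $\gamma(0)$. Hence $F(x+tu)$ is within $C\varepsilon$ of $P(q(t))$. The latter has degree less than $n$, so its $n$-th difference vanishes.

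This proves the first claim. The second follows by averaging over the symmetric set $B_M$. ∎

Call a cell *$s$-good* if it contains a maximizer $x$ of $F$ with $\lambda_k(\nabla H(x))\le2s$.

**Lemma 8 (Many good cells).** *For some scale $s$, at least $c(s/\rho)^{j-k}$ cells are $s$-good.*

*Proof.* Let $x^*$ maximize $F$. Put $M=\nabla H(x^*)$ and $\lambda=\lambda_k(M)\le A$. Let $s$ be the smallest scale with $s\ge\lambda$. If $s=\rho$ or $j=k$, the cell of $x^*$ suffices.

Otherwise $\lambda>s/2$. Put $r=\lambda/(4A)\le1/4$ and
$$R(y)=H(x^*+y)-H(x^*)-My,\qquad\text{so that}\qquad |R(y)|\le A|y|^2/2.$$
Fix $v\in\ker M$ with $|v|\le r$, and let $M^+$ be the pseudoinverse. The map $u\mapsto-M^+R(v+u)$ sends the ball of radius $r$ in $(\ker M)^\perp$ into itself, because its values have norm at most $Ar^2/\lambda\le r$.

At a fixed point $u$, we have $H(x^*+v+u)=H(x^*)$. So $x^*+v+u$ maximizes $F$, and
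$$\lambda_k(\nabla H(x^*+v+u))\le\lambda+\sqrt2Ar\le2s.$$

The projections of these maximizers onto $\ker M$ cover a $(j-k)$-dimensional ball of radius $r$. Each cell has diameter at most $\sqrt j\rho$, so the maximizers meet at least $c(r/\rho)^{j-k}$ cells of the periodic grid. They lie in a ball of radius less than $1/2$. Reduction modulo $\mathbb Z^j$ therefore loses a factor of at most $2^j$. ∎

**Lemma 9 (Searching a cell).** *If $J$ is $s$-good, then with high probability searching it at scale $s$ yields a candidate of value at least $\max F-C\varepsilon$.*

*Proof.* For $M\in\mathcal M_s$,
$$\operatorname{vol}(B_M)=c\rho^j\prod_{i=1}^k\big(1+\lambda_i(M)^2/\rho^2\big)^{-1/2}\ge c\,\rho^{j+k}/s.\tag{3}$$
Let $\omega$ be one of the windows $\omega_M$ or $\omega_M*\omega_{M'}$. It is supported in the ball of radius $2n\rho$. With $V=s\rho^{-k}$, it satisfies
$$\|\omega\|_1\le4^n,\qquad\operatorname{vol}(J^+)\|\omega\|_\infty\le CV.$$

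For $x\in J$, the variable $\operatorname{vol}(J^+)\,\omega(x-U_i)y_i$ has mean $(\omega*F)(x)$. For $p\ge2$, its $p$-th absolute moment is at most $p!\,(CV)^{p-1}$, since $F$ is bounded and the noise is Gaussian. By Bernstein's inequality, the average deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-cn_s\varepsilon^2/V}\le2e^{-c\Lambda}$. With high probability, all estimates at all grid points are thus within $\varepsilon$ of their means.

Let $x^*\in J$ be the maximizer that makes $J$ good. Round the entries of $\nabla H(x^*)$ to obtain $M^*\in\mathcal M_s$. Then $\|M^*-\nabla H\|\le C\rho$ throughout $J^+$, and Lemma 7 gives $|\omega_{M^*}*F-F|\le C\varepsilon$ there. At every grid point and for every $M'\in\mathcal M_s$,
$$|\hat F_{M^*,M'}-\hat F_{M'}|\le2\varepsilon+\big|\omega_{M'}*(\omega_{M^*}*F-F)\big|\le C\varepsilon .$$
So the criterion in (1) is at most $C\varepsilon$ at $M^*$, and hence also at $\hat M$. Convolution commutes, which gives
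$$|\hat F_{\hat M}-\hat F_{M^*}|\le|\hat F_{\hat M}-\hat F_{M^*,\hat M}|+|\hat F_{\hat M,M^*}-\hat F_{M^*}|\le C\varepsilon .$$
It follows that $|\hat F_{\hat M}-F|\le C\varepsilon$ on the grid.

Finally, $|F(x)-F(y)|\le C|x-y|^{\min(\beta,1)}$, so the grid contains a point of value at least $F(x^*)-C\varepsilon$. ∎

**Lemma 10 (General auxiliary heads).** *Under Assumptions 1 and 2, split $\chi$ into cubes of a sufficiently small constant side $r_0$. On each of them, $f=\tilde g\circ(f_i)_{i\in S}$ for some set $S$ of $k$ tasks and some $\tilde g\in\mathcal H^\beta(C)$. Also, $\|f_i\|_{C^\alpha}\le C$ for every $i$.*

*Proof.* The last claim follows from the chain rule.

Let $z_0$ be the feature vector at the center of the cube. By the Cauchy–Binet formula, some $k$ rows $S$ of $\nabla a(z_0)$ have determinant at least $c$ in absolute value. Their entries are bounded, so this submatrix has a bounded inverse.

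The inverse function theorem gives constants $r_1,r_2>0$ with the following properties. The map $a_S$ is injective on the ball $B(z_0,r_1)$. Its image of that ball contains $B(a_S(z_0),2r_2)$, on which the inverse has bounded $C^\alpha$ norm.

Choose $r_0$ so that $h$ maps the cube into $B(z_0,r_1)$ and $a_S\circ h$ maps it into $B(a_S(z_0),r_2)$. Multiply $g\circ a_S^{-1}$ by a smooth cutoff that equals $1$ on the latter ball and is supported in the ball of twice the radius. Since $\alpha\ge\ell+1$, the product belongs to $\mathcal H^\beta(C)$. ∎

**Proof of the upper bound.** By Lemma 6, some chart satisfies $\max F=\max f$. By Lemma 8, for some scale $s$ a fraction at least $c\rho^ks^{j-k}$ of its cells is $s$-good. Step 3 draws one of them with high probability, and Lemma 9 then gives a $C\varepsilon$-optimal candidate. With high probability, Step 4 estimates all candidates to within $\varepsilon$, so its output is also $C\varepsilon$-optimal.

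It remains to count queries. Since $\rho\le s\le2A$, the ceilings and Step 4 cost only a constant factor. A chart of dimension $j$ therefore uses at most
$$C\Lambda^2\varepsilon^{-2}\rho^{-2k}\sum_s s^{1+k-j}$$
queries. For $j=k$ the sum is bounded. For $j=d$ it is at most $C\Lambda\rho^{1+k-d}$. Using Lemma 6 and $\rho^2=w/\eta$, the total is at most
$$C\Lambda^3\varepsilon^{-2}\Big(\eta^{-k}\rho^{-2k}+b^{-m}\eta^{-(k-1)}\rho^{-2D}\Big)\le C\Lambda^3w^{-2\beta}\Big(w^{-k}+b^{m(\alpha-2)/2}w^{-D}\Big).\tag{4}$$
Our choice of $b$ gives $b^{m(\alpha-2)/2}\le C\big(w^{D-k}+(\Lambda/N)^\theta\big)$. Thus (4) is at most
$$C\Lambda^{3+\theta}\big(w^{-2\beta-k}+N^{-\theta}w^{-2\beta-D}\big).$$
Taking $C_1$ large makes this any prescribed constant fraction of $T$.

For a general $a$, run Steps 1–3 on every cube of Lemma 10, rescaled to $\chi$, and with every set of $k$ auxiliary tasks as features. Then run Step 4 on all candidates. There are boundedly many runs, and each obeys (4). An offline input falls in a given cube with probability $r_0^d$, which changes only the constants in Lemma 5. One run uses a cube that contains a maximizer together with a correct set of tasks, and it supplies a $C\varepsilon$-optimal candidate.

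Choose $C_\Lambda$ so that the total failure probability is at most $1/T$. The expected regret is then at most $Cw^\beta+2L/T\le C(\log T)^C\mathcal R_\theta(T,N)$. ∎

### A.2 Theorem 1: Lower Bound

We use a standard change of measure. Write $\mathbf f$ for the vector of auxiliary tasks.

**Lemma 11.** *Consider a null instance with target $0$ and auxiliary tasks $\mathbf f^0$, and instances $(f^v,\mathbf f^v)$ indexed by a set $\mathcal V$ with $|\mathcal V|\ge4$. Suppose that $f^v\ge0$, that $\max f^v=\Delta$, and that the sets $S_v=\{f^v>0\}$ are disjoint. Suppose also that*
$$\sup_x\frac N{|\mathcal V|}\sum_v|\mathbf f^v(x)-\mathbf f^0(x)|^2\le\frac{\sigma^2}8,\qquad\frac{T\Delta^2}{|\mathcal V|}\le\frac{\sigma^2}8.\tag{5}$$
*Then every algorithm has expected simple regret at least $\Delta/2$ on some instance, even if it chooses its auxiliary inputs adaptively.*

*Proof.* Let $\mathbb P_v$ be the law of the interaction, and let $X_i$ be the auxiliary inputs. By the chain rule for relative entropy,
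$$\mathrm{KL}(\mathbb P_0\|\mathbb P_v)=\frac1{2\sigma^2}\mathbb E_0\Big[\sum_{i=1}^N|\mathbf f^v(X_i)-\mathbf f^0(X_i)|^2+\sum_{t=1}^Tf^v(x_t)^2\Big].$$
By (5) and disjointness, the average over $v$ is at most $1/8$. Pinsker's and Jensen's inequalities give
$$\frac1{|\mathcal V|}\sum_v\mathbb P_v(\hat x\in S_v)\le\frac1{|\mathcal V|}+\frac14\le\frac12 .$$
Outside $S_v$, the regret is $\Delta$. ∎

**Proof of the lower bound.** In any dimension, let $\varphi(u)=\exp(-|u|^2/(1-|u|^2))$ for $|u|<1$, and let $\varphi=0$ elsewhere. This function is smooth, $\varphi(0)=1$, and $\varphi(u)\le1-|u|^2$ on the unit ball.

In this proof, $w$ and $b$ are chosen afresh. For a small $c_1$ and any $w\le1$, the head
$$g_{z_0}(z)=c_1w^\beta\varphi\big((z-z_0)/w\big)$$
belongs to $\mathcal H^\beta(L)$. We take $a(z)=(z,0)$ and $\Delta=c_1w^\beta$.

*First term.* Fix $h(x)=(x_1,\dots,x_k)$, and let $z_0$ range over a grid of spacing $2w$ in $[0,1]^k$. The auxiliary tasks are the same in all instances, and $|\mathcal V|\ge(2w)^{-k}$. Lemma 11 applies with $w=cw_1$ and gives regret at least $cw_1^\beta$.

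*Second term.* We may assume $w_2>w_1$, which implies
$$N^{-\theta}=Tw_2^{2\beta+D}>w_2^{D-k}=w_2^{(m-2)/2}.\tag{6}$$
This forces $m\ge3$. Put $b=N^{-1/(2\alpha+d)}$, so that $N^{-\theta}=b^{m(\alpha-2)/2}$. By (6) and $\alpha\ge m$, we have $b^\alpha\ge w_2$.

Set $\eta=c_2b^\alpha$ and $w=c_3w_2$, where $c_2\le1$ and $c_3\le c_2/16$. Then $w\le\eta/16$. Put $r=b\sqrt{w/\eta}\le b/4$.

Write $x=(x',x'')\in[0,1]^{k-1}\times[0,1]^m$. Let $\mathcal V$ be the grid in $\chi$ with spacing $2w$ in the first $k-1$ coordinates and $2r$ in the others. Define
$$h^0(x)=(x',0),\qquad h^v(x)=\Big(x',\ \eta\,\varphi\big((x-v)/b\big)\Big),\qquad f^v=g_{h^v(v)}\circ h^v .$$
For small $c_2$, these instances satisfy Assumptions 1 and 2.

If $f^v(x)>0$, then $|x'-v'|<w$ and $\eta\big(1-\varphi((x-v)/b)\big)<w$. The second inequality implies $|x-v|<r$. Hence the sets $S_v$ are disjoint. Their number satisfies
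$$|\mathcal V|\ge(2w)^{-(k-1)}(2r)^{-m}=2^{-d}c_2^{m/2}N^{-\theta}w^{-D},$$
and it is at least $4$ because $r\le1/4$ and $w\le1/2$.

Since $w,r\le b$, at most a fraction $(4b)^d$ of the grid lies within distance $b$ of a given $x$. The first expression in (5) is therefore at most $N\eta^2(4b)^d=4^dc_2^2$. The second is at most $2^dc_1^2c_2^{-m/2}c_3^{2\beta+D}$. Choose first $c_2$ and then $c_3$ small enough. Lemma 11 gives regret at least $cw_2^\beta$. ∎

### A.3 Theorem 2

A fixed tanh architecture with bounded weights has bounded $C^\alpha$ norm for every $\alpha$. The exponent in Theorem 1 tends to $m/4$ as $\alpha\to\infty$, and $\mathcal R_\theta$ is nonincreasing in $\theta$. This proves the upper bound.

For the first term of the lower bound, repeat the argument above with $h(x)=(\tanh x_i)_{i\le k}$ and a grid in $[0,\tanh1]^k$.

For the second term, define $w_2$ with $\theta=m/4$ and assume $w_2>w_1$. Then (6) gives $N^{-1/2}\ge w_2$. Put $\eta=c_2N^{-1/2}$ and $w=c_3w_2$. The function
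$$\zeta(u)=\tanh(1+u)+\tanh(1-u)=\frac{2\sinh2}{\cosh2+\cosh2u}$$
satisfies $\zeta(0)-\zeta(u)\ge cu^2$ on $[-1,1]$. For $v\in\chi$, define
$$h^0(x)=(\tanh x',0),\qquad h^v(x)=\Big(\tanh x',\ \eta\sum_{i=k}^d\zeta(x_i-v_i)\Big),\qquad f^v=g_{h^v(v)}\circ h^v .$$
These networks use $k-1+2m$ hidden units and have admissible weights.

If $f^v(x)>0$, then $|x'-v'|<Cw$ and $|x''-v''|<C\sqrt{w/\eta}$. A suitable grid $\mathcal V$ therefore gives disjoint sets $S_v$, with
$$|\mathcal V|\ge c\,w^{-(k-1)}(\eta/w)^{m/2}=c\,c_2^{m/2}N^{-m/4}w^{-D}.$$
The first expression in (5) is at most $N(2m\eta)^2=4m^2c_2^2$. Choose $c_2$ small. A small enough $c_3$ then gives the second inequality in (5). It also gives $|\mathcal V|\ge4$, because $\eta/w\ge c_2/c_3$. Lemma 11 completes the proof. ∎

### A.4 Theorem 3

With $b=1$, ATLAS uses no auxiliary information. Condition (2) holds because $\eta\ge1$ and $\alpha\ge2\beta$. By (4), the procedure needs at most $C\Lambda^3w^{-2\beta-D}$ queries to reach regret $Cw^\beta$. This gives the upper bound.

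For the lower bound, use the second construction of Section A.2 with $b=1$ and $w=c_3T^{-1/(2\beta+D)}$. The requirement $w\le\eta/16$ now holds for every $m\ge2$. The first $k-1$ features equal $x'$ in every instance, so revealing them gives no information. Lemma 11 applies. ∎

### A.5 Theorem 4

Returning a uniformly chosen query turns expected cumulative regret $R$ into expected simple regret $R/T$. The lower bound thus follows from Theorem 1.

Suppose now that $\beta\le1$, so that $n=1$. Construct the charts as in Section A.1, including all the runs required by Lemma 10. Take a chart with $\max F=\max f$, and the scale $s$ from Lemma 8. In each $s$-good cell, choose a maximizer $x$ that makes it good.

By Lemma 7, every point of $x+B_{\nabla H(x)}$ is $C\varepsilon$-optimal. As in (3), this ellipsoid has volume at least $c\rho^{j+k}/s$. Each ellipsoid lies within distance $\rho$ of its cell, so they overlap with bounded multiplicity modulo $\mathbb Z^j$. The $C\varepsilon$-optimal subset of $[0,1]^j$ therefore has volume at least $c\rho^{2k}s^{j-k-1}$. This is at least $c\rho^{2k}$ when $j=k$, and at least $c\rho^{2D}$ when $j=d$.

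Draw $\lceil\Lambda\rho^{-2k}\rceil$ uniform points in every $k$-dimensional chart, and $\lceil\Lambda\rho^{-2D}\rceil$ in every $d$-dimensional chart. With high probability, one of them is $C\varepsilon$-optimal. By the count in (4), their number $P$ is at most $T\varepsilon^2$.

Run the MOSS bandit algorithm on these points. With bounded means and Gaussian noise, its expected regret against the best of $P$ arms is at most $C(\sqrt{PT}+P)$ (Lattimore and Szepesvári 2020, Theorem 9.1). The total expected regret is thus at most $CT\varepsilon+2L$, which proves the claim. ∎
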